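# Greedy Cognitive Compressive Sensing Is Asymptotically Optimal for All Transition Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cognitive Compressive Sensing (CCS), a receiver spends $K$ measurements per slot on a chosen subset of $N$ Markov channels, and loses the slot if too many of them are busy. Bagheri and Scaglione gave a condition on the beliefs for a greedy search to maximize the reward of a single slot. We remove the condition by moving one comparison in the search, and then analyze the whole horizon. For identical channels with any transition probabilities in $(0,1)$, the greedy policy earns a fraction $1-O(\sqrt{\log K/K})$ of the optimal long-run throughput, uniformly in $N$. For sparse channels started from the stationary law, this holds for every finite horizon. We determine the optimal value explicitly to the same accuracy. Examples show that neither sparsity, for finite horizons, nor large $K$ can be dropped.

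## I. Introduction

A cognitive receiver looking for idle spectrum must weigh the reward of the present slot against the information it gains for later slots. When exactly $K$ of $N$ identical two-state Markov channels are sensed, this trade-off has been studied at length. The myopic policy has a round-robin structure [3], [5] and is optimal for positively correlated channels [4]. For negatively correlated channels, Liu and Zhao proved the approximation factor $\max\{1/2,K/N\}$ [5].

Bagheri and Scaglione [1] allowed the receiver to mix more than $K$ channels into its measurements, at the risk of an erasure. They showed that the best immediate reward is attained by a set of channels with the largest beliefs. Their main result [1, Cor. 2] states that a greedy search finds the size of this set, provided that the probability of lying exactly at the erasure boundary is non-decreasing in the size. The journal version [2], according to its abstract, gives sufficient conditions for greedy optimality in the limit of large $K$ and $N$.

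Asymptotic optimality for restless bandits is usually proved through a fluid limit. For index policies, this requires an attractor or recurrence hypothesis, which is often checked numerically [6]–[8]. These results assume a linear activation constraint and do not cover CCS, where the receiver chooses between two different constraints in each slot.

**Contributions:** We first show that a greedy search computes the myopic action with no monotonicity hypothesis (Theorem 1). Our main result (Theorem 2) compares its total reward $V^g$ over $T$ slots with the optimum $V^*$. From the stationary belief, for all $2\le K\le N$ and all $T$,

$$V^g\ \ge\ \Big(1-C\sqrt{\tfrac{\log K}{K}}-\frac{C\chi}{T}\Big)V^*.$$

Here $C$ depends only on the transition probabilities. The indicator $\chi$ is $0$ if a channel is idle at least half of the time, and $1$ otherwise. There is no assumption on the sign of the correlation, on $N/K$, or on an attractor. Other initial beliefs add a cost that does not grow with $T$.

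The belief update of [1] ignores the information carried by an erasure. With a slower rate, our result also holds against receivers that use this information.

Section II describes the model, and Section III develops the estimates on erasures, rewards and beliefs. Section IV proves the two theorems. Section V evaluates the throughput formula and shows that neither error term can be removed.

*Notation:* We write $\mathcal N=\{1,\dots,N\}$, $\mathcal A+a=\mathcal A\cup\{a\}$ and $x^\pm=\max\{\pm x,0\}$. Relative entropy is $D(\cdot\|\cdot)$, binary entropy is $H(\cdot)$, and logarithms are natural. The constant $C$ depends only on $p_{01},p_{10}$ and may change from line to line.

## II. Problem Formulation

### A. Observations and Decisions

Channel $i$ is idle in slot $t$ if $s_i[t]=0$ and busy if $s_i[t]=1$. The transition probabilities satisfy $0<p_{01},p_{10}<1$. Put

$$\lambda=p_{00}-p_{10},\quad \omega_o=\frac{p_{10}}{p_{01}+p_{10}},\quad q_o=1-\omega_o,\quad \tau(\omega)=\omega_o+\lambda(\omega-\omega_o).$$

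We call the channels *sparse*, and set $\chi=0$, if $p_{10}\ge p_{01}$. Otherwise $\chi=1$. Let $2\le K\le N$, $B=K/2$ and $\Gamma=\lceil K/2\rceil-1$.

In slot $t$ the receiver selects $\mathcal A_t\subseteq\mathcal N$ with $|\mathcal A_t|\ge K$. The slot is *direct* if $|\mathcal A_t|=K$. The erasure event $\mathcal E_t$ occurs if the slot is not direct and more than $\Gamma$ selected channels are busy. The decoded set $\mathcal D_t$ is empty on $\mathcal E_t$ and equals $\mathcal A_t$ otherwise. The receiver learns the states in $\mathcal D_t$ and earns

$$R_t=\sum_{i\in\mathcal D_t}(1-s_i[t]).$$

The belief vector $\boldsymbol\Omega[t]=(\omega_i[t])_i$ is updated as in [1]:

$$\hat\omega_i[t]=\begin{cases}1-s_i[t],& i\in\mathcal D_t,\\ \omega_i[t],& i\notin \mathcal D_t,\end{cases}\qquad \omega_i[t+1]=\tau(\hat\omega_i[t]).$$

From slot 2 on, all beliefs lie between $p_-=\min\{p_{00},p_{10}\}$ and $p_+=\max\{p_{00},p_{10}\}$. We allow any $\boldsymbol\Omega[1]\in[p_-,p_+]^N$ and write $\Delta=\sum_i|\omega_i[1]-\omega_o|$.

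### B. Two Laws for the States

Let $\Pi_t$ be the product law with idle probabilities $\boldsymbol\Omega[t]$.

- In the **belief model**, the law of $\mathbf s[t]$ given the observed history is $\Pi_t$. This is the dynamic program of [1, Sec. IV].
- In the **exact model**, the channels are independent Markov chains with initial law $\Pi_1$. After an erasure, the posterior can differ from $\Pi_t$.

In either model, $V^*$ is the maximum of $\mathbb E\sum_{t=1}^TR_t$ over all history-dependent policies. We treat the models together by setting

$$\delta_K=\begin{cases}(\log K/K)^{1/2}&\text{in the belief model},\\ (\log K/K)^{(1-|\lambda|)/2}&\text{in the exact model}.\end{cases}$$

## III. Stochastic Optimization Framework

Let $S_{\mathcal A}$ be the number of busy channels in $\mathcal A$. For a given belief vector, we denote its mean by $\mu_{\mathcal A}$, the erasure probability by $\rho_{\mathcal A}$, and the expected immediate reward by $\mathcal R(\mathcal A)$. All three are computed under the product law.

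### A. Erasure Probability

The hypothesis of [1, Cor. 2] concerns $\Pr(S_{\mathcal A}=\Gamma)$. For equal beliefs $\omega<1$ and $N\ge K+2$, it requires $N(1-\omega)\le\Gamma$, so it fails for large $N$. The corresponding conditional probability is always monotone.

**Lemma 1.** *For independent states with idle probabilities in $(0,1]$, the function $h(\mathcal A)=\Pr(S_{\mathcal A}=\Gamma\mid S_{\mathcal A}\le\Gamma)$ is non-decreasing in $\mathcal A$.*

*Proof.* Let $P$ and $P'$ be the mass functions of $S_{\mathcal A}$ and $S_{\mathcal A+a}$, with $a\notin\mathcal A$. A sum of independent Bernoulli variables has a log-concave mass function without internal zeros. Hence, for $k\le\Gamma$,

$$P'(\Gamma)P(k)-P(\Gamma)P'(k)=(1-\omega_a)\big[P(\Gamma-1)P(k)-P(\Gamma)P(k-1)\big]\ge0.$$

Summing over $k\le\Gamma$ proves the claim. ∎

The next lemma controls the effect of ignoring erasures. Its contraction step is a standard strong data processing inequality (see [9]), which we prove for completeness.

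**Lemma 2.** *In the exact model, let $Q_t$ be the law of $\mathbf s[t]$ given the observed history. Under any policy, $d_t:=\mathbb E D(Q_t\|\Pi_t)\le C$. If the policy always has $\rho_{\mathcal A_t}\le\bar\rho$, then $\Pr(\mathcal E_t)\le \mathrm e\,\bar\rho^{\,1-|\lambda|}$.*

*Proof.* Fix the history and the action, and drop the index $t$. Let $O$ be the observation, $\epsilon=Q(\mathcal E)$ and $\rho=\Pi(\mathcal E)$. Data processing gives

$$\epsilon\log(1/\rho)-H(\epsilon)\le D(Q_O\|\Pi_O)\le D(Q\|\Pi).\tag{1}$$

Let $\hat Q=Q(\cdot\mid O)$, and let $\hat\Pi$ be the product law with idle probabilities $\hat\omega_i$. Without an erasure, $\hat\Pi=\Pi(\cdot\mid O)$. With an erasure, $\hat\Pi=\Pi$, and using it in place of $\Pi(\cdot\mid O)$ adds $\log(1/\rho)$ to the divergence. By the chain rule and (1),

$$\mathbb E D(\hat Q\|\hat\Pi)=D(Q\|\Pi)-D(Q_O\|\Pi_O)+\epsilon\log(1/\rho)\le D(Q\|\Pi)+H(\epsilon).$$

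One transition can be generated as follows. Put each index in a random set $U$ independently with probability $|\lambda|$. Keep the states in $U$ if $\lambda\ge0$, and flip them if $\lambda<0$. Redraw the other states independently from a fixed law.

By convexity, the divergence after the transition is at most $\mathbb E_U D(\hat Q_U\|\hat\Pi_U)$. Since $\hat\Pi$ is a product law, the chain rule and convexity give

$$D(\hat Q_U\|\hat\Pi_U)\le\sum_{i\in U}\mathbb E_{\hat Q}D(\hat Q_{s_i\mid s_1,\dots,s_{i-1}}\|\hat\Pi_i).$$

The right side has mean $|\lambda|D(\hat Q\|\hat\Pi)$. Write $\epsilon_t=\Pr(\mathcal E_t)$. Averaging over histories and using the concavity of $H$, we get $d_{t+1}\le|\lambda|(d_t+H(\epsilon_t))$, with $d_1=0$.

Let $\bar\epsilon=\max_{t\le T}\epsilon_t$. The function $x\log(\mathrm e/x)$ is increasing on $[0,1]$ and dominates $H(x)$. Therefore

$$d_t+H(\epsilon_t)\le\frac{\bar\epsilon\log(\mathrm e/\bar\epsilon)}{1-|\lambda|}\le C.$$

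By (1), $\epsilon_t\log(1/\bar\rho)\le d_t+H(\epsilon_t)$. Choosing $t$ with $\epsilon_t=\bar\epsilon$ gives the second claim. ∎

### B. Reward Function

**Lemma 3.** *For beliefs in $(0,1]$, $|\mathcal A|>K$ and $a\notin\mathcal A$,*

$$\mathcal R(\mathcal A+a)-\mathcal R(\mathcal A)=\omega_a\Pr(S_{\mathcal A}\le\Gamma)\Big[1-\frac{1-\omega_a}{\omega_a}(|\mathcal A|-\Gamma)h(\mathcal A)\Big].$$

*Proof.* If $a$ is idle, the reward grows by one when $S_{\mathcal A}\le\Gamma$. If $a$ is busy, the reward $|\mathcal A|-\Gamma$ is lost when $S_{\mathcal A}=\Gamma$. Nothing else changes. ∎

Define the decoded *idle mass*, the decoded *busy mass* and the fluctuation by

$$r_t=\sum_{i\in\mathcal D_t}\omega_i[t],\qquad b_t=|\mathcal D_t|-r_t,\qquad \xi_t=|R_t-r_t|.$$

The erasure rule implies

$$r_t+b_t=K\ \text{ in direct slots},\qquad b_t\le B+\xi_t\ \text{ in all other slots}.\tag{2}$$

**Lemma 4.** *In both models and under any policy, $\mathbb E\xi_t\le C\sqrt K$.*

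*Proof.* Write $\mathcal A=\mathcal A_t$ and $Z=(S_{\mathcal A}-\mu_{\mathcal A})^2/|\mathcal A|$. With an erasure, $\xi_t=0$. Without one, $S_{\mathcal A}\le K$, so $(1-p_+)|\mathcal A|\le\mu_{\mathcal A}\le K+\xi_t$. Thus $\xi_t^2\le CZ(K+\xi_t)$, which gives $\xi_t\le C\sqrt K(1+Z)$.

Hoeffding's lemma [10] gives $\mathbb E_{\Pi_t}\mathrm e^{u(S_{\mathcal A}-\mu_{\mathcal A})}\le \mathrm e^{u^2|\mathcal A|/8}$. Averaging over a centered normal $u$ of variance $2/|\mathcal A|$ yields $\mathbb E_{\Pi_t}\mathrm e^Z\le\sqrt2$. The variational inequality $\mathbb E_QZ\le D(Q\|\Pi)+\log\mathbb E_\Pi \mathrm e^Z$ now gives $\mathbb EZ\le C$. Here the divergence is zero in the belief model and is bounded in mean by Lemma 2 in the exact model. ∎

### C. Belief Profile

We measure information by the functions

$$\Psi_t(\theta)=\sum_i(\omega_i[t]-\theta)^+,\qquad \hat\Psi_t(\theta)=\sum_i(\hat\omega_i[t]-\theta)^+ .$$

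These are the usual test functions for the convex order, familiar from the comparison of experiments [11]. For $\theta\in[0,1]$, direct calculation gives

$$\hat\Psi_t(\theta)=(1-\theta)R_t+\sum_{i\notin\mathcal D_t}(\omega_i[t]-\theta)^+,\tag{3}$$

$$\hat\Psi_t(\theta)=\Psi_t(\theta)+(1-\theta)(R_t-r_t)+\sum_{i\in\mathcal D_t}\min\{\theta(1-\omega_i[t]),(1-\theta)\omega_i[t]\}.\tag{4}$$

The sum in (4) is at most $\theta\min\{b_t,(1-\theta)|\mathcal D_t|\}$. It equals $\theta b_t$ when all decoded beliefs are at least $\theta$. This is why greedy sensing works: for a given busy mass, the largest beliefs yield the most information as well as the most reward.

Let $m_t=\sum_i(\omega_i[t]-\omega_o)$ and $\hat m_t=m_t+R_t-r_t$. Then $m_{t+1}=\lambda\hat m_t$. For all real $\theta$,

$$\Psi_{t+1}(\tau(\theta))=\begin{cases}\lambda\hat\Psi_t(\theta),&\lambda\ge0,\\ |\lambda|\big[\hat\Psi_t(\theta)-N(\omega_o-\theta)-\hat m_t\big],&\lambda<0.\end{cases}\tag{5}$$

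## IV. Study of the Greedy and Optimal Policies

### A. The Myopic Action

Order the beliefs as $\omega_{n_1}\ge\dots\ge\omega_{n_N}$, and put $\mathcal A^{(M)}=\{n_1,\dots,n_M\}$. For $K<M<N$, define

$$J_M=\frac{1-\omega_{n_{M+1}}}{\omega_{n_{M+1}}}\,(M-\Gamma)\,h(\mathcal A^{(M)}).$$

**Algorithm 1 (greedy search).**

1. If $N=K$, return $\mathcal N$. Otherwise set $M=K+1$.
2. While $M<N$ and $J_M<1$, increase $M$ by one.
3. Return whichever of $\mathcal A^{(K)}$ and $\mathcal A^{(M)}$ has the larger expected reward.

**Theorem 1.** *For every belief vector in $(0,1]^N$, Algorithm 1 maximizes $\mathcal R(\mathcal A)$ over all $|\mathcal A|\ge K$.*

*Proof.* For a fixed size, the reward is symmetric and non-increasing in the selected states. By coupling, $\mathcal A^{(M)}$ is best among sets of size $M$, as stated in [1, Lemma 7].

Each of the three non-negative factors of $J_M$ is non-decreasing in $M$, the last by Lemma 1. By Lemma 3, the sequence $\mathcal R(\mathcal A^{(M)})$, $M>K$, increases until the loop stops and never increases afterwards. Step 3 covers $M=K$. ∎

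The search in [1] compares sizes $K$ and $K+1$ first. Without its hypothesis, that comparison must be postponed. For $K=2$ and four beliefs equal to $0.8$, sizes $2,3,4$ earn $1.6$, $1.536$ and $1.6384$.

The *greedy policy* runs Algorithm 1 in every slot, and $V^g$ denotes its expected total reward. It nearly fills the erasure threshold but rarely exceeds it.

**Lemma 5.** *For beliefs in $[p_-,p_+]$, the greedy set $\mathcal A$ has $\rho_{\mathcal A}\le C\sqrt{\log K/K}$. Moreover, either $\mathcal A=\mathcal N$ or $\mu_{\mathcal A}\ge B-C\sqrt{K\log K}$.*

*Proof.* Use the subscript $M$ for the set $\mathcal A^{(M)}$, and let $\phi_M=M-\mu_M$. Put

$$\bar M=\frac K{1-p_+},\qquad d=\sqrt{\bar M\log(\bar M/p_-)}\le C\sqrt{K\log K}.$$

Let $M_0$ be the largest $M\in[K,N]$ with $\mu_M\le\Gamma-d$, or $K$ if there is none. Then $M_0\le\bar M$. Hoeffding's bound $\Pr(S_M-\mu_M\ge d)\le \mathrm e^{-2d^2/M}$ gives $\rho_{M_0}\le(p_-/\bar M)^2$. Hence

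$$\mathcal R(\mathcal A^{(M_0)})>\phi_{M_0}-p_-.$$

Every smaller set earns at most $\phi_{M_0}-p_-$. By Theorem 1, the greedy size $M$ is at least $M_0$. If $M_0<N$, maximality gives $\mu_{M_0}\ge\Gamma-d-1$. This proves the second claim.

It remains to bound $\rho_M$ when $M>M_0$. Without an erasure, the fluctuation $\xi$ is at least $\mu_M-\Gamma$. So $(1-\rho_M)(\mu_M-\Gamma)\le\mathbb E\xi\le C\sqrt K$. Also $\phi_M-\phi_{M_0}\le C(\mu_M-\Gamma+d+1)$. Therefore

$$\phi_{M_0}-p_-\le\mathcal R(\mathcal A)\le(1-\rho_M)\phi_M+\mathbb E\xi\le(1-\rho_M)\phi_{M_0}+C\sqrt{K\log K}.$$

Since $\phi_{M_0}\ge p_-K$, the first claim follows. ∎

### B. The Fluid Benchmark

Put $\gamma=\omega_o/(q_o(1-|\lambda|))$. For $\lambda>0$, let $u_k=\tau^k(0)=\omega_o(1-\lambda^k)$. For $b>0$, define

$$\Phi(b)=\begin{cases}\displaystyle\min_{0\le\theta\le\omega_o}\frac{N(\omega_o-\theta)+b\sum_{k\ge0}(\theta-u_k)^+}{1-\theta},&\lambda>0,\\[3mm] \displaystyle\min\Big\{\gamma b,\ N\omega_o,\ \frac{N(\omega_o-p_{00})+bp_{00}}{p_{01}}\Big\},&\lambda\le0,\end{cases}\tag{6}$$

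$$\Phi_t(b)=\min\{\gamma b(1-|\lambda|^t),\ \Phi(b)\}.$$

A *fluid trajectory with budget $b$* starts from a measure on $[0,1]$ with mass $N$ and mean $\omega_o$. In each slot it decodes a sub-measure whose busy mass $\int(1-\omega)$ is at most $b$, and earns its idle mass $\bar r_t=\int\omega$. These two masses are placed at $0$ and $1$, respectively, and then $\tau$ is applied. The total busy mass is always $Nq_o$. Identities (3)–(5) hold with $R_t=r_t=\bar r_t$ and $\hat m_t=0$.

The next lemma constructs fluid versions of the round-robin schedules of [3], [5].

**Lemma 6.** *For every $b>0$, the following hold.*

1. *Some trajectory with budget $b$, started with all mass at $\omega_o$, earns $\Phi_t(b)$ in slot $t$. Also $\Phi_1(b)=\min\{b\omega_o/q_o,N\omega_o\}$.*
2. *Some stationary trajectory with budget $b$ earns $\Phi(b)$ per slot and leaves undecoded only beliefs at most $\omega_o$. If $\lambda\le0$ and $\Phi(b)<b$, these beliefs are also at most $1-|\lambda|$.*
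3. *If $\lambda>0$, there is $L\ge0$ such that $\theta=u_L$ attains the minimum in (6), $\Phi_t(b)=\gamma b(1-\lambda^t)$ for $t\le L$, and $\Phi_t(b)=\Phi(b)$ for $t>L$.*

*Proof.* Suppose $\lambda>0$. Let $L$ be the largest integer with $b\sum_{k<L}(1-u_k)\le Nq_o$. We prescribe the measure on $[0,1)$ after sensing.

- For $t\le L$, it has mass $b$ at each of $u_0,\dots,u_{t-1}$, and mass $f_t$ at $\omega_o$.
- For $t>L$, it has mass $b$ at each of $u_0,\dots,u_{L-1}$, and mass $b'$ at $u_L$.

Here $f_t$ and $b'$ are chosen to make the total busy mass $Nq_o$. Thus $f_t\ge0$ decreases from $f_0=N$, and $0\le b'<b$. By induction, all listed masses except the one at $u_0=0$ are present before sensing. Decode everything else. Conservation of busy mass gives the listed mass at $0$, so the budget is respected.

Conservation of the mean gives, for $0\le\theta\le\omega_o$,

$$(1-\theta)\bar r_t\le N(\omega_o-\theta)+b\sum_{k<t}(\theta-u_k)^+.$$

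Equality holds at $\theta=\omega_o$ if $t\le L$, and at $\theta=u_L$ if $t>L$. This proves $\bar r_t=\Phi_t(b)$ and part 3. The measure for $t>L$ gives the stationary trajectory.

Suppose $\lambda\le0$. Let $W=(Nq_o-b)^+$ and $\bar r_0=0$. Leave undecoded the masses

$$g_t=\min\{\bar r_{t-1},W/p_{01}\}\ \text{ at } p_{00},\qquad f_t=(W-p_{01}g_t)/q_o\ \text{ at }\omega_o.$$

The first is taken from the mass just found idle, and the second from the mass never decoded. The decoded busy mass is $Nq_o-W\le b$, and

$$\bar r_t=N\omega_o-p_{00}g_t-\omega_of_t=(Nq_o-W)\omega_o/q_o+|\lambda|g_t .$$

So $g_t$ is non-decreasing and $f_t\le N$ is non-increasing, which makes the schedule feasible. If $W=0$, then $\bar r_t=N\omega_o=\Phi_t(b)$. Otherwise

$$\bar r_t=\min\{b\omega_o/q_o+|\lambda|\bar r_{t-1},\ N\omega_o-Wp_{00}/p_{01}\},$$

whose solution is again $\Phi_t(b)$.

The limit $t\to\infty$ gives the stationary trajectory. We always have $p_{00}\le\omega_o$ and $p_{00}=p_{10}-|\lambda|<1-|\lambda|$. If $f_\infty>0$, then $\Phi(b)=\gamma b$, so $\Phi(b)<b$ forces $\omega_o<1-|\lambda|$.

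For either sign, the first slot decodes mass $\min\{b/q_o,N\}$ at $\omega_o$. This gives the value of $\Phi_1(b)$. ∎

Since $\Phi$ is continuous and non-decreasing, there is a unique pair with

$$r^*=\Phi(b^*),\qquad b^*=\max\{B,K-r^*\}.\tag{7}$$

It satisfies $B\le b^*\le K$ and $r^*\le\gamma K$. Also $r^*\ge K\omega_o$, since otherwise $b^*>Kq_o$ and $r^*\ge\Phi_1(b^*)\ge K\omega_o$. For sparse channels, $\Phi_1(B)\ge B$, so $b^*=B$. Define

$$r_t^*=\begin{cases}\Phi_t(B),&\chi=0,\\ r^*,&\chi=1.\end{cases}\tag{8}$$

In both cases, $K-b^*\le r_t^*\le r^*$ and $r_t^*\to r^*$.

To keep track of errors, put

$$\Lambda=TK\delta_K+\Delta+\chi K.$$

Call a non-negative random sequence *small* if its expected sum over $t\le T$ is at most $C\Lambda$. The symbol $\nu_t$ denotes a small sequence that may change from line to line. If $0\le x_{t+1}\le|\lambda|x_t+\nu_t$ and $0\le x_1\le C\Lambda$, then $x_t$ is small. By Lemma 4, the sequences $\xi_t$, $|m_t|$ and $|\hat m_t|$ are small under every policy.

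### C. Upper Bound for All Policies

A direct slot can decode more busy mass than $b^*$, and so can gain more information than the benchmark. We show that the reward it gives up is at least the later gain.

**Lemma 7.** $V^*\le\sum_{t=1}^Tr_t^*+C\Lambda$.

*Proof.* **Step 1: linear bounds.** Iterate (4) and (5) at $\theta=\omega_o$, starting from $\Psi_1(\omega_o)\le\Delta$. With (3), this gives

$$R_t\le\frac{\omega_o}{q_o}\sum_{k=0}^{t-1}|\lambda|^k\min\{b_{t-k},q_o|\mathcal D_{t-k}|\}+\nu_t.\tag{9}$$

If $\lambda\le0$, all beliefs are at least $p_{00}$. For $\theta\in\{0,p_{00}\}$ we then have $\Psi_t(\theta)=N(\omega_o-\theta)+m_t$, so

$$(1-\theta)R_t\le N(\omega_o-\theta)+\theta b_t+\nu_t.\tag{10}$$

If $\lambda>0$, then for all real $\theta\le\omega_o$,

$$\hat\Psi_t(\theta)\le N(\omega_o-\theta)+\sum_{k=0}^{t-1}(\theta-u_k)^+b_{t-k}+\lambda^{t-1}\Delta+\sum_{k=0}^{t-1}\lambda^k\xi_{t-k}.\tag{11}$$

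This follows by induction on $t$. The step uses $\hat\Psi_t(\theta)\le\Psi_t(\theta)+\theta^+b_t+\xi_t$, identity (5), and $\lambda(\tau^{-1}(\theta)-u_k)^+=(\theta-u_{k+1})^+$. For $\theta\ge0$, the left side of (11) is at least $(1-\theta)R_t$.

Each expression in the minimum (6) has the form $\alpha+cb$ with $\alpha\ge0$. For each, one of (9)–(11) gives

$$R_t\le\alpha+\sum_{k=0}^{t-1}c_kb_{t-k}+\nu_t,\qquad c_k\ge0,\quad \sum_{k\ge0}c_k=c.$$

Choose an expression attaining $\Phi(b^*)$, taking $\theta=u_L$ if $\lambda>0$. Then $c\le r^*/b^*\le\gamma$.

Let $e_t=(b_t-b^*)^+$ in direct slots and $e_t=0$ otherwise. By (2), $b_t\le b^*+e_t+\xi_t$. Hence

$$R_t\le r^*+\sum_{k=0}^{t-1}c_ke_{t-k}+\nu_t.\tag{12}$$

**Step 2: the later gain.** We claim that there are deterministic $c_{t,j}\ge0$ with

$$R_t\le r_t^*+\sum_{j\le t}c_{t,j}e_j+\nu_t,\qquad \sum_{t\ge j}c_{t,j}\le r_j^*/b^*.\tag{13}$$

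If $\chi=1$, this is (12). If $\chi=0$, then $q_oK\le B$, so (2) and (9) give

$$R_t\le\gamma B(1-|\lambda|^t)+\nu_t.\tag{14}$$

For $\lambda\le0$, use (14) whenever $r_t^*=\gamma B(1-|\lambda|^t)$. In any other slot, $r_t^*=r^*<\gamma B$. Then (12) comes from (10) and involves only $e_t$, so (13) holds.

For $\lambda>0$, use (14) when $t\le L$ and (12) when $t>L$. If $j>L$, the total coefficient of $e_j$ is at most $c\le r_j^*/B$. Now let $j\le L$. We have

$$c_k=\frac{(u_L-u_k)^+}{1-u_L}\le\frac{\omega_o-u_k}{q_o}=\frac{\omega_o}{q_o}\lambda^k .$$

Only indices $L+1-j\le k\le L-1$ contribute to the coefficient of $e_j$, and there are fewer than $j$ of them. Their total is at most $(\omega_o/q_o)\sum_{k<j}\lambda^k=r_j^*/B$. This proves (13).

**Step 3: the reward given up.** Suppose $e_t>0$. Then $r_t=K-b^*-e_t$ and $e_t\le K-b^*$. Consider the affine function

$$x\mapsto K-b^*-x+(r_t^*/b^*)x.$$

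It is at most $r_t^*$ at $x=0$. It is also at most $r_t^*$ at $x=K-b^*$, because $b^*\ge K/2$. Hence $R_t+(r_t^*/b^*)e_t\le r_t^*+\xi_t$.

Using this when $e_t>0$ and (13) when $e_t=0$, we obtain in every slot

$$R_t+\frac{r_t^*}{b^*}e_t\le r_t^*+\sum_{j\le t}c_{t,j}e_j+\nu_t .$$

Sum over $t$. By (13), the terms in $e$ on the left dominate those on the right. Taking expectations completes the proof. ∎

### D. Lower Bound for the Greedy Policy

**Lemma 8.** $V^g\ge\sum_{t=1}^Tr_t^*-C\Lambda$.

*Proof.* Take the trajectory of Lemma 6 with budget $b^*$, using part 1 if $\chi=0$ and part 2 if $\chi=1$. It earns $r_t^*$ in slot $t$. Let $Y_t$ be its profile minus the greedy profile before sensing, and let $\hat Y_t$ be the same difference after sensing. Both are constant on $(-\infty,0]$ and zero on $[1,\infty)$. Put $x_t=\sup Y_t\ge0$.

We have $x_1\le\Delta+C\chi K$. For $\chi=1$, this follows from $(\omega-\theta)^+\le(\omega_o-\theta)^++(\omega-\omega_o)^+$, since the stationary profile at $\omega_o$ is $|\lambda|q_or^*$. By (5),

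$$x_{t+1}\le|\lambda|\sup\hat Y_t+|\hat m_t|.\tag{15}$$

For $\lambda=0$ this is trivial, since $Y_{t+1}=0$.

In an erased slot, $\hat Y_t\le Y_t+K$. The sequence $K\mathbf 1_{\mathcal E_t}$ is small by Lemmas 2 and 5.

In a slot without erasure, let $\theta_t$ be the smallest selected belief if $\mathcal A_t\ne\mathcal N$, and $\theta_t=0$ otherwise. By (4),

$$\hat Y_t(\theta)\le Y_t(\theta)+\theta(b^*-b_t)+\xi_t\qquad(0\le\theta\le\theta_t).\tag{16}$$

On $[\theta_t,1]$, (3) gives $\hat\Psi_t(\theta)=(1-\theta)R_t$. So $\hat Y_t$ is convex there and vanishes at $1$. This fact, and (3) for the fluid trajectory, give

$$\hat Y_t(\theta)\le\hat Y_t(\theta_t)^+\quad(\theta\ge\theta_t),\qquad (1-\theta_t)(r_t^*-R_t)\le\hat Y_t(\theta_t).\tag{17}$$

**Case 1: $b^*=B$.** By Lemma 5, the middle term in (16) is at most $C\sqrt{K\log K}$. Thus $\sup\hat Y_t\le x_t+\nu_t$ in every slot, and (15) shows that $x_t$ is small. Since $\theta_t\le p_+<1$, (17) gives $r_t^*-R_t\le\nu_t$. Erased slots are included because $r_t^*\le\gamma K$. This proves the lemma in this case.

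In the remaining cases, $b^*=K-r^*>B$, so $\chi=1$ and $r_t^*=r^*<b^*$. Put $y_t=r_t-r^*$ in slots without erasure, and $y_t=0$ otherwise. Then $R_t\ge r^*+y_t-\nu_t$. It suffices to prove

$$\mathbb E\sum_{t=1}^Ty_t\ge-C\Lambda.\tag{18}$$

Without an erasure, $r_t+b_t\ge K$. Together with (16) and (17), this gives

$$b^*-b_t\le y_t,\qquad -y_t\le Y_t(\theta_t)+2\xi_t.\tag{19}$$

**Case 2: $b^*>B$ and $\lambda\le0$.** In a slot without erasure, (16), (17) and (19) give $\hat Y_t(\theta)\le x_t+\theta y_t^++\xi_t$ on $[0,1]$. If $y_t>0$ and $1-|\lambda|\le\theta\le1$, then part 2 of Lemma 6 and (3) give the better bound

$$\hat Y_t(\theta)\le(1-\theta)(r^*-R_t)\le\xi_t.$$

So in every slot, $\sup\hat Y_t\le x_t+(1-|\lambda|)y_t^++\nu_t$. By (15),

$$x_{t+1}\le|\lambda|x_t+(1-|\lambda|)y_t^++\nu_t .$$

Summing gives $\mathbb E\sum_t x_t\le\mathbb E\sum_t y_t^++C\Lambda$. Since $y_t^-\le x_t+2\xi_t$ by (19), we obtain (18).

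**Case 3: $b^*>B$ and $\lambda>0$.** We track how far the greedy policy lags in decoded busy mass. This plays a role similar to the cyclic-shift inequality in [4, Lemma 3]. Set $z_1=0$, $\eta_1=x_1$, and

$$z_{t+1}=(z_t+y_t)^+,\qquad \eta_{t+1}=\lambda(\eta_t+\xi_t+K\mathbf 1_{\mathcal E_t}).$$

The sequence $\eta_t$ is small. We claim that $Y_t(\theta)\le\theta z_t+\eta_t$ on $[0,1]$. This holds for $t=1$. If it holds for $t$, then (16), (17), (19) and the bound for erased slots give

$$\hat Y_t(\theta)\le\theta^+z_{t+1}+\eta_t+\xi_t+K\mathbf 1_{\mathcal E_t}\qquad(\theta\in\mathbb R).$$

Now apply (5), noting that $\lambda(\tau^{-1}(\theta))^+=(\theta-p_{10})^+\le\theta$ on $[0,1]$. This proves the claim for $t+1$.

By the claim and (19), $z_t+y_t\ge-\eta_t-2\xi_t$. Hence $z_{t+1}\le z_t+y_t+\nu_t$. Summing and using $z_{T+1}\ge0=z_1$ gives (18). ∎

### E. Optimality over the Horizon

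Lemmas 7 and 8 together prove the main result.

**Theorem 2.** *Let $0<p_{01},p_{10}<1$. There is a constant $C=C(p_{01},p_{10})$ such that, in both models, for all $2\le K\le N$, all $T\ge1$ and all $\boldsymbol\Omega[1]\in[p_-,p_+]^N$,*

$$\sum_{t=1}^Tr_t^*-C\Lambda\ \le\ V^g\ \le\ V^*\ \le\ \sum_{t=1}^Tr_t^*+C\Lambda.$$

*Here $r_t^*$ is given by (6)–(8), and $\Lambda=TK\delta_K+\Delta+\chi K$.*

**Corollary 1.** *As $T\to\infty$, all limit points of $V^g/T$ and $V^*/T$ lie within $C\delta_Kr^*$ of $r^*$. From the stationary belief, for every $T$,*

$$V^g\ge(1-C\delta_K-C\chi/T)\,V^*.$$

*Proof.* The first claim follows from $r_t^*\to r^*\ge K\omega_o$. For the second, $\Delta=0$, and sensing the same $K$ channels in every slot shows that $V^*\ge TK\omega_o$. ∎

## V. Examples

### A. Numerical Values

The table evaluates $r^*/K$ from (6) and (7) for the two chains simulated in [1]. For comparison, a receiver restricted to direct slots earns less than one unit per measurement.

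| $(p_{10},p_{00})$ | $N=2K$ | $N=4K$ | $N/K\to\infty$ |
|---|---|---|---|
| $(0.42,\ 0.82)$ | 1.33 | 1.90 | 1.94 |
| $(0.4,\ 0.9)$ | 1.60 | 3.00 | 4.00 |

### B. Limits of the Greedy Policy

Both results below use the stationary initial belief and hold in both models. The first shows that the sparsity threshold $\omega_o\ge1/2$ is sharp for finite horizons.

**Proposition 1.** *For every $\omega_o\in(0,1/2)$, there are $\lambda\in(0,1)$ and $T$ such that, with $N=KT$, we have $\limsup_{K\to\infty}V^g/V^*<1$.*

*Proof.* Let $a=\omega_o/(2q_o)$, $\kappa=\omega_o-a>0$ and $t_0=\lceil2/\kappa\rceil$. Choose $T$ so large that

$$\sum_{t_0<t\le T}(at+t_0\kappa)>\sum_{t\le T}(at+1).\tag{20}$$

Fix $\sigma\in(0,1)$, and choose $\lambda\in(0,1)$ with $T(1-\lambda^T)\le\sigma/4$. Every belief above $\omega_o$ has the form $\tau^k(1)$ with $k\le T$, and is therefore at least $\lambda^T>1/2$.

Under the greedy policy, let $v_0=0$ and $v_t=\hat\Psi_t(\omega_o)/q_o\ge R_t$. If $b_t\le B+\xi_t$, then (4) and (5) give $v_t\le v_{t-1}+aK+2\xi_t$. Otherwise the slot is direct and some selected belief is below $1/2$. All beliefs above $\omega_o$ are then selected, so $v_t=R_t\le K$. Hence $\mathbb ER_t\le K(at+1)+o(K)$.

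Consider a second policy that senses $K$ new channels in each of the first $t_0$ slots. Afterwards it senses $\ell=\lfloor(1-\sigma)B/q_o\rfloor$ new channels, together with every previously decoded channel that has never been found busy. If necessary, it pads the set to size $K$ with new channels.

Until the first erasure, the two models agree, and each non-direct action has at most $(1-\sigma/2)B$ expected busy channels. By Hoeffding's bound, an erasure occurs with probability $o(1)$. Counting the channels that remain idle from their first sensing gives, for $t>t_0$,

$$\mathbb ER_t\ge\lambda^T\omega_o\big(t_0K+(t-t_0)\ell\big)-o(K)\ge(1-\sigma)^2K(at+t_0\kappa)-o(K).$$

For small $\sigma$, the claim follows from (20). ∎

For a fixed $K$, the greedy policy can be arbitrarily poor. Thus the exact optimality theorem of [4] does not extend to CCS, and $C$ in Theorem 2 must depend on the chain.

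**Proposition 2.** *For every $K\ge2$ and $\epsilon>0$, there are sparse channels with $\lambda>0$, and integers $N,T$, such that $V^g\le\epsilon V^*$.*

*Proof.* Take an integer $\ell>K$ and put $\omega_o=2^{-1/\ell}$. Let $M_1=K+1+q_o^{-\Gamma-1}$, $T=\lceil M_1\rceil$ and $N=\ell T$.

Suppose the greedy set has size $M>K+1$ and contains more than $\Gamma$ beliefs that are at most $\omega_o$. Lemma 1 gives $h(\mathcal A^{(M-1)})\ge q_o^\Gamma$. Hence

$$1>J_{M-1}\ge q_o^{\Gamma+1}(M-1-\Gamma),$$

so $M\le M_1$. Any greedy set containing a belief at most $\omega_o$ also contains all beliefs above $\omega_o$. Therefore the number $v_t$ of beliefs above $\omega_o$ after sensing satisfies

$$R_t\le v_t\le\max\{M_1,v_{t-1}+\Gamma\},\qquad v_0=0.$$

This gives $V^g\le(\Gamma+1)T^2$ for every $\lambda\in(0,1)$.

Now split the channels into $T$ blocks of size $\ell$. In slot $t$, sense block $t$ and all earlier blocks that were found entirely idle when first sensed. With $\omega_o$ fixed, the value of this policy is a polynomial in $\lambda$. At $\lambda=1$, each new block is entirely idle with probability $1/2$, independently of the past. The value is then at least

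$$\sum_{t=1}^T\frac12\Big(\ell+\frac{(t-1)\ell}2\Big)>\frac{\ell T^2}8.$$

For $\lambda$ close to $1$, we get $V^g/V^*\le8(\Gamma+1)/\ell$. Taking $\ell$ large completes the proof. ∎

## VI. Conclusion

A greedy search finds the myopic CCS action without the hypothesis of [1]. Repeating it is asymptotically optimal in the long run for all transition probabilities in $(0,1)$. For sparse channels with a stationary start, it is asymptotically optimal over every horizon. We have not determined the exact order of $V^*-V^g$ in $K$, and the rate for the exact model may be improvable.
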